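\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{An Elementary Convergence Proof for the Blahut-Arimoto Algorithm on Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Cai proved that, for a classical-quantum channel with $n$ input letters, a finite dimensional output and a fixed cost multiplier, the Blahut-Arimoto algorithm started from the uniform distribution has error at most $(\log n)/t$ after $t$ iterations. We give a short self-contained proof of this theorem and of the convergence of the iterates. The monotonicity theorem for quantum relative entropy is not used: we expand one matrix square and then compare a harmonic, a geometric and an arithmetic mean. We also bound the number of iterations under an input cost constraint. The further claim of Li and Cai, that linearly independent output states give geometric convergence, is false as stated. For such states we prove that it holds exactly when the optimizer satisfies strict complementarity, and we give a qubit counterexample.
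\end{abstract}

\section{Introduction}
A classical-quantum channel assigns to each letter $x\in\mathcal{X}=\{1,\dots,n\}$, $n\geq2$, a density matrix $\rho_x$ on a Hilbert space of finite dimension $m$. An input distribution $p$ produces the average state $\rho(p)=\sum_xp_x\rho_x$. The capacity \cite{holevo,sw} is the largest value of the Holevo information
\begin{align}
\chi(p)=H(\rho(p))-\sum_xp_xH(\rho_x),
\end{align}
where $H(\rho)=-\Tr(\rho\log\rho)$.

In 1972, Arimoto \cite{arimoto} and Blahut \cite{blahut} gave an iteration for the capacity of a classical channel, and in 1998 Nagaoka \cite{nagaoka} carried it over to quantum outputs. In 2019, Li and Cai \cite{licai} proved the error bound $(\log n)/t$ in the presence of input costs, and Ramakrishnan et al.\ \cite{risb} obtained the same rate in a framework covering several capacities. He, Saunderson and Fawzi \cite{hsf} later recovered it from the theory of mirror descent. For a classical-quantum channel, all three analyses rest on
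\begin{align}\label{dpi}
D(\rho(q)\|\rho(p))\leq D(q\|p),
\end{align}
which \cite{licai,risb} take from the monotonicity of quantum relative entropy \cite{lindblad}. This is the one deep step in those proofs. Monotonicity is equivalent to strong subadditivity, and even its short proofs \cite{np,ruskai} work with operators acting on the space of matrices.

We show that this step can be dispensed with. One consequence of the matrix form of $\log y\leq y-1$ (Lemma~\ref{key}) replaces both monotonicity and the non-negativity of relative entropy. The iteration then increases because of the inequality of means (Lemma~\ref{means}), and Arimoto's telescoping sum, which we keep, gives the rate. The proof uses no alternating maximization, no auxiliary quantum system and no convergence theorem from convex optimization.

Li and Cai also assert geometric convergence whenever the $\rho_x$ are linearly independent \cite[Theorem 7]{licai}. Their Taylor expansion divides by the entries of the optimizer, and the assertion can fail when an entry is zero. We therefore cannot prove it as stated. Theorem~\ref{geo} proves it in every case in which it is true.

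Section~\ref{BA} states the algorithm and proves the two lemmas. Section~\ref{conv} deduces the main results, Theorems~\ref{limit} and~\ref{rate}, and then treats geometric convergence and the cost constraint.

\textbf{Notations}: Logarithms are natural. We write $\Delta_n$ for the set of distributions on $\mathcal{X}$, and $p>0$ if no entry of $p$ vanishes. Hermitian matrices are compared in the semidefinite order. For states, $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$, with value $+\infty$ unless the support of $\sigma$ contains that of $\rho$. Distributions are treated as diagonal states. We restrict the Hilbert space to the support of $\sum_x\rho_x$, so that $p>0$ implies $\rho(p)>0$.

\section{The Blahut-Arimoto algorithm and its monotonicity}\label{BA}
Given a cost vector $s\in\mathbb{R}^n$ and a budget $S$, the quantity to be computed is
\begin{align}\label{primal}
C(S)=\max\{\chi(p):p\in\Delta_n,\ s^Tp\leq S\}.
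\end{align}
Fix a multiplier $\lambda\geq0$, whose choice is discussed in Section~\ref{cost}, and put
\begin{align}
\Phi_\lambda(p)&=\chi(p)-\lambda s^Tp,\qquad F(\lambda)=\max_{p\in\Delta_n}\Phi_\lambda(p),\\
g_x(\sigma)&=D(\rho_x\|\sigma)-\lambda s_x .
\end{align}
For $q\in\Delta_n$ and a state $\sigma>0$, expanding both sides gives the familiar identity
\begin{align}\label{id}
\sum_xq_xg_x(\sigma)=\Phi_\lambda(q)+D(\rho(q)\|\sigma).
\end{align}
Algorithm~\ref{alg} is the iteration of \cite{licai}. Its estimate of $F(\lambda)$ is $\log Z_t$, and all its iterates satisfy $p^t>0$.

\begin{algorithm}
\caption{Blahut-Arimoto iteration with multiplier $\lambda$}
\label{alg}
\begin{algorithmic}
\STATE choose $p^0\in\Delta_n$ with $p^0>0$;
\FOR{$t=0,1,2,\dots$}
\STATE $\rho^t=\rho(p^t)$,\quad $Z_t=\sum_xp^t_xe^{g_x(\rho^t)}$;
\STATE $p^{t+1}_x=p^t_xe^{g_x(\rho^t)}/Z_t$;
\ENDFOR
\end{algorithmic}
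\end{algorithm}

\begin{lemma}\label{key}
Let $\{p_x:\rho_x\}$ be any finite ensemble with average $\rho>0$, and let $\sigma>0$ be a state. Then
\begin{align}\label{keyineq}
\sum_xp_x\exp\Tr[\rho_x(\log\sigma-\log\rho)]\leq1 .
\end{align}
\end{lemma}
\begin{proof}
For $c>0$ and $u\geq0$, let $R=(\rho+uI)^{-1}$ and $Q=(c\sigma+uI)^{-1}$. Expanding a square gives
\begin{align*}
0\leq(Q-R)Q^{-1}(Q-R)=Q-R+R(c\sigma-\rho)R .
\end{align*}
Integrate over $u$, using the scalar formulas, valid for $a>0$,
\begin{align*}
\int_0^\infty\!\Big(\frac1{1+u}-\frac1{a+u}\Big)du=\log a,\quad
\int_0^\infty\!\frac{a\,du}{(a+u)^2}=1 .
\end{align*}
With $T=\int_0^\infty R\sigma R\,du>0$, which does not depend on $c$, the result is
\begin{align}\label{tangent}
\log(c\sigma)-\log\rho\leq cT-I .
\end{align}
Take the trace against $\rho_x$ and choose $c=1/\Tr(\rho_xT)$. This gives
\begin{align*}
\Tr[\rho_x(\log\sigma-\log\rho)]\leq\log\Tr(\rho_xT).
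\end{align*}
Hence the sum in \eqref{keyineq} is at most
\[
\Tr(\rho T)=\Tr\Big(\sigma\int_0^\infty R\rho R\,du\Big)=\Tr\sigma=1.\qedhere
\]
\end{proof}

For an ensemble with a single state, \eqref{keyineq} says that $D(\rho\|\sigma)\geq0$. By continuity this holds for singular $\rho$ as well.

\begin{lemma}\label{means}
For every $t\geq0$,
\begin{align}\label{sandwich}
\log Z_t\leq\Phi_\lambda(p^{t+1})\leq\log Z_{t+1}.
\end{align}
\end{lemma}
\begin{proof}
Put $w_x=e^{g_x(\rho^{t+1})}$. For $p=p^t$ and $\sigma=\rho^{t+1}$, the $x$-th term of \eqref{keyineq} is $p^t_xe^{g_x(\rho^t)}/w_x=Z_tp^{t+1}_x/w_x$. So $Z_t$ is at most the weighted harmonic mean of the $w_x$, and
\begin{align*}
Z_t\leq\Big(\sum_x\frac{p^{t+1}_x}{w_x}\Big)^{-1}\leq\prod_xw_x^{p_x^{t+1}}\leq\sum_xp^{t+1}_xw_x=Z_{t+1}.
\end{align*}
By \eqref{id}, the product equals $\exp\Phi_\lambda(p^{t+1})$.
\end{proof}

\begin{remark}
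The ingredients of Lemma~\ref{key} are known. Inequality \eqref{tangent} is the tangent form of the operator concavity of the logarithm. The matrix $T$ occurs in Lieb's triple matrix inequality \cite{lieb}, and Beigi and Tomamichel \cite{bt} use it as a quotient ``$\sigma/\rho$''. Inequality \eqref{keyineq} is the functional form of the special case \eqref{dpi} of monotonicity, in the sense of \cite{ag,bsw}. Our contribution is to observe that \eqref{tangent} alone proves this form, and that this form is all the algorithm requires.
\end{remark}

\begin{remark}
The results of \cite{licai} are phrased through
\begin{align*}
f_\lambda(q,p)=\sum_xq_xg_x(\rho(p))-D(q\|p),
\end{align*}
where $q$ is supported within the support of $p$. Substitution gives $f_\lambda(q,p^t)=\log Z_t-D(q\|p^{t+1})$. So their estimate $f_\lambda(p^{t+1},p^t)$ is $\log Z_t$. Any $p$ can serve as $p^0$ once its unused letters are deleted, so \eqref{sandwich} gives $f_\lambda\leq F(\lambda)$. Since $f_\lambda(p,p)=\Phi_\lambda(p)$, their target $\max f_\lambda$ is our $F(\lambda)$.
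\end{remark}

\section{Convergence analysis}\label{conv}
Let $p^*$ be any maximizer of $\Phi_\lambda$, and write $D_t=D(p^*\|p^t)$. The update rule, \eqref{id} and \eqref{sandwich} give
\begin{align}
D_t-D_{t+1}&=\sum_xp^*_xg_x(\rho^t)-\log Z_t\nonumber\\
&\geq F(\lambda)-\log Z_t\nonumber\\
&\geq F(\lambda)-\Phi_\lambda(p^{t+1})\geq0 .\label{step}
\end{align}
The next two theorems follow from \eqref{step} by Arimoto's argument \cite{arimoto}.

\subsection{The values and the iterates converge}
\begin{theorem}\label{limit}
For every channel, every $\lambda\geq0$ and every $p^0>0$, both $\log Z_t$ and $\Phi_\lambda(p^t)$ tend to $F(\lambda)$, and $p^t$ tends to a maximizer of $\Phi_\lambda$.
\end{theorem}
\begin{proof}
The sequence $D_t$ is non-negative and non-increasing, so every line of \eqref{step} tends to zero. By continuity, a limit point $\bar p$ of the iterates is a maximizer, and we may take $p^*=\bar p$. Then $D_t$ tends to zero along a subsequence, hence along the whole sequence. Thus $p^t\to\bar p$.
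\end{proof}

\subsection{The rate of convergence}
\begin{theorem}\label{rate}
For every channel, every $\lambda\geq0$, every $p^0>0$ and every $t\geq0$,
\begin{align*}
0\leq F(\lambda)-\Phi_\lambda(p^{t+1})\leq F(\lambda)-\log Z_t\leq\frac{D(p^*\|p^0)}{t+1}.
\end{align*}
If $p^0$ is uniform, $\lceil(\log n)/\varepsilon\rceil$ iterations therefore give accuracy $\varepsilon$.
\end{theorem}
\begin{proof}
The gaps $F(\lambda)-\log Z_k$ do not increase with $k$, by \eqref{sandwich}. Their sum over $0\leq k\leq t$ is at most $D_0$, by \eqref{step}. For uniform $p^0$ we have $D_0=\log n-H(p^*)\leq\log n$.
\end{proof}

This completes the proof of the main results. We now determine when the hypothesis used in \cite{licai} gives a geometric rate.

\begin{assumption}\label{indep}
No non-trivial real linear combination of $\rho_1,\dots,\rho_n$ is zero.
\end{assumption}

We need a standard sharpening of $D\geq0$ (see \cite{petz}), and recall its proof.
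\begin{lemma}\label{klein}
For states $\rho$ and $\sigma>0$, we have $D(\rho\|\sigma)\geq\frac12\Tr[(\rho-\sigma)^2]$.
\end{lemma}
\begin{proof}
Let $\rho$ and $\sigma$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $u_i,v_j$. The second derivative of $a\log a$ is at least $1$ on $(0,1]$, so $a_i\log(a_i/b_j)-a_i+b_j\geq\frac12(a_i-b_j)^2$. Multiply by $|\langle u_i|v_j\rangle|^2$ and sum over $i,j$.
\end{proof}

\begin{theorem}\label{geo}
Suppose Assumption~\ref{indep} holds, and let $\lambda\geq0$ and $p^0>0$. Then the maximizer $p^*$ is unique, and the slacks $\gamma_x=F(\lambda)-g_x(\rho(p^*))$ are non-negative.
\begin{itemize}
\item[(a)] Suppose $\gamma_x>0$ whenever $p^*_x=0$ (strict complementarity; this includes the case $p^*>0$). Then there is $\delta\in(0,1)$, depending on the channel, $\lambda s$ and $p^0$, such that
\begin{align}\label{geom}
D_t\leq(1-\delta)^{t-N_0}D_{N_0}\quad\text{for all }t\geq N_0
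\end{align}
holds for every $N_0\geq0$.
\item[(b)] Otherwise $D_t^{1/t}\to1$, so \eqref{geom} fails for every $N_0$ and every $\delta\in(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $p^*=\lim p^t$ and $\rho^*=\rho(p^*)$. We have $\liminf g_x(\rho^t)\geq g_x(\rho^*)$: use $-\log\rho^t\geq-\log(\rho^t+uI)$, let $t\to\infty$, and then let $u\downarrow0$. Also $\log Z_t\to F(\lambda)$. If $g_x(\rho^*)>F(\lambda)$, the update rule would therefore force $p^t_x\to\infty$. So $\gamma_x\geq0$ for all $x$. In particular every $D(\rho_x\|\rho^*)$ is finite, so $\rho^*>0$ and
\begin{align}\label{ratio}
p^{t+1}_x/p^t_x\to e^{-\gamma_x}.
\end{align}
Let $2\kappa>0$ be the least eigenvalue of the Gram matrix $[\Tr(\rho_x\rho_y)]_{x,y}$. Identity \eqref{id} at $\sigma=\rho^*$ and Lemma~\ref{klein} give, for all $p\in\Delta_n$,
\begin{align}\label{growth}
F(\lambda)-\Phi_\lambda(p)\geq\sum_x\big[\gamma_xp_x+\kappa(p_x-p^*_x)^2\big].
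\end{align}
This proves uniqueness.

(a) From $\log y\leq y-1$ we get
\begin{align}\label{chisq}
D_t\leq\sum_x(p^t_x-p^*_x)^2/p^t_x .
\end{align}
If $p^*_x=0$, the $x$-th term is $p^t_x$. For the other letters, $p^t_x$ is positive and has a positive limit, so there is $\eta>0$ with $p^t_x\geq\eta$ for all these letters and all $t$. Let $c>0$ be the least of $\kappa\eta$ and the $\gamma_x$ with $p^*_x=0$. Comparing \eqref{chisq} with \eqref{growth} term by term and using \eqref{step},
\begin{align*}
cD_{t+1}\leq F(\lambda)-\Phi_\lambda(p^{t+1})\leq D_t-D_{t+1}.
\end{align*}
So \eqref{geom} holds with $\delta=c/(1+c)$.

(b) Take $x$ with $p^*_x=\gamma_x=0$. From $\log y\geq1-1/y$ we get
\begin{align*}
D_0\geq D_t\geq\sum_{z:\,p^*_z>0}(p^*_z-p^t_z)\geq p^t_x ,
\end{align*}
and $(p^t_x)^{1/t}\to1$ by \eqref{ratio}.
\end{proof}

\begin{example}
Let $\lambda=0$, and let $\rho_1,\rho_2,\rho_3$ be the projections onto the qubit vectors $|0\rangle$, $|1\rangle$ and $(|0\rangle+|1\rangle)/\sqrt2$. These three matrices satisfy Assumption~\ref{indep}. Here $\chi(p)=H(\rho(p))\leq\log2$, with equality exactly when $\rho(p)=I/2$, so $p^*=(\frac12,\frac12,0)$. Since $D(\rho_3\|I/2)=\log2$, we have $\gamma_3=0$. Case (b) applies, and the conclusion of \cite[Theorem 7]{licai} fails.
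\end{example}

For classical channels, Nakagawa et al.\ \cite{nakagawa} identified the letters with $p^*_x=\gamma_x=0$ as the cause of slow convergence, by studying the Jacobian and the Hessian of the update map. A quantum form of \eqref{chisq} is used by Han and Li \cite{hanli} to obtain a geometric rate for coherent information at a positive definite optimizer.

\subsection{The cost constraint}\label{cost}
Let $s_{\min}=\min_xs_x$. If $S=s_{\min}$, delete all dearer letters and apply Theorem~\ref{rate} with $\lambda=0$. For larger $S$, part (a) below gives an error analysis of the bisection proposed in \cite{licai}. Part (b) adjusts the multiplier inside the iteration, as Chen et al.\ \cite{chen} do for rate-distortion functions.

We use two standard facts, both of which follow from Section~\ref{BA}. First, $\chi$ is concave, since \eqref{id} exhibits it as an infimum of linear functions. Second, $\chi(p)\leq\log n$ for $p>0$. Indeed, keeping one term of \eqref{keyineq} with $\sigma=(1-u)\rho_x+uI/m$ and letting $u\downarrow0$ gives $D(\rho_x\|\rho(p))\leq-\log p_x$.

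\begin{theorem}\label{constraint}
Let $S>s_{\min}$, $\varepsilon>0$ and $N=\lceil(\log n)/\varepsilon\rceil$. A run means $N$ iterations from the uniform distribution.
\begin{itemize}
\item[(a)] Bisection on $\lambda$ finds a feasible $p$ with $\chi(p)\geq C(S)-2\varepsilon$ in at most $k+2$ runs, where $k=\lceil\log_2(1+\varepsilon^{-1}\log n)\rceil$.
\item[(b)] If iteration $t$ uses a multiplier $\lambda_t$ that exactly minimizes $e^{\lambda S}Z_t$ over $\lambda\geq0$, then one run ends at a feasible $p^N$ with $\chi(p^N)\geq C(S)-\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Replace each $s_x$ by $s_x-S$. This leaves the iterates unchanged, and we may now assume $S=0>s_{\min}$. Write $C$ for the optimal value in \eqref{primal}.

(a) Let $p[\lambda]$ be the output of a run, and put $h(\lambda)=s^Tp[\lambda]$. Theorem~\ref{rate} gives
\begin{align}\label{weak}
C\leq F(\lambda)\leq\chi(p[\lambda])-\lambda h(\lambda)+\varepsilon .
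\end{align}
If $h(0)\leq0$, return $p[0]$. Otherwise let $\Lambda=(\log n+\varepsilon)/|s_{\min}|$. A cheapest letter shows that $F(\Lambda)\geq\log n+\varepsilon$, so $h(\Lambda)\leq0$ by \eqref{weak}. Bisecting $[0,\Lambda]$ a total of $k$ times yields $a<b$ with $h(a)>0\geq h(b)$ and $b-a=2^{-k}\Lambda$. No monotonicity of $h$ is needed for this.

Choose $\theta\in[0,1]$ so that $p=\theta p[a]+(1-\theta)p[b]$ has cost zero. Then $\theta h(a)=-(1-\theta)h(b)\leq|s_{\min}|$. Average \eqref{weak} at $a$ and $b$ with weights $\theta$ and $1-\theta$. By concavity,
\begin{align*}
C\leq\chi(p)+(b-a)|s_{\min}|+\varepsilon\leq\chi(p)+2\varepsilon .
\end{align*}

(b) With $p^t$ fixed, $Z_t\to\infty$ as $\lambda\to\infty$, so $\lambda_t$ exists. Since $\partial Z_t/\partial\lambda=-Z_ts^Tp^{t+1}$, minimality gives $s^Tp^{t+1}\leq0$ and $\lambda_ts^Tp^{t+1}=0$. Each inequality in \eqref{sandwich} concerns a single iteration, so
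\begin{align*}
\log Z_t&\leq\Phi_{\lambda_t}(p^{t+1})=\chi(p^{t+1})\\
&\leq\Phi_{\lambda_{t+1}}(p^{t+1})\leq\log Z_{t+1}.
\end{align*}
Let $q$ be optimal in \eqref{primal}. For $t<N$, the update rule and \eqref{id} give
\begin{align*}
D(q\|p^t)-D(q\|p^{t+1})&\geq\Phi_{\lambda_t}(q)-\log Z_t\\
&\geq C-\chi(p^N).
\end{align*}
Summing over $t$ yields $N(C-\chi(p^N))\leq\log n$.
\end{proof}

\begin{remark}[Complexity]
For $\varepsilon\leq\min\{1/2,1/\log n\}$, part (a) uses $O(\varepsilon^{-1}\log n\log(1/\varepsilon))$ iterations with an absolute constant. This is the count stated in \cite{licai}, where the initial interval for $\lambda$ is left unspecified. For coarser $\varepsilon$ our number of runs has an additive term $O(\log\log n)$. Part (b) needs only $N$ iterations for every $\varepsilon$, each with one scalar convex minimization.

Once the entropies $H(\rho_x)$ are stored, an iteration of Algorithm~\ref{alg} takes one matrix logarithm, counted as $O(m^3)$ operations in \cite{licai}. It takes a further $O(nm^2)$ operations to form $\rho^t$ and the $n$ traces, as noted in \cite{risb}. In case (a) of Theorem~\ref{geo}, for a fixed $\lambda$ and $\varepsilon<D_0$, the bound $D_t\leq\varepsilon$ is reached after $\lceil\log_{1-\delta}(\varepsilon/D_0)\rceil$ iterations.
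\end{remark}

\end{document}
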